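\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Var}{\textsf{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Finite-Sample Calibration of Nonparametric Posteriors\\ for M/G/1 Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An M/G/1 queue is observed through $m$ inter-arrival times and $n$ service times, and the usual Gamma and Dirichlet process priors are taken in their non-informative limit. We ask whether the resulting posterior probability of stability is a valid p-value in finite samples. It is valid, at every level and for every service time distribution, if and only if $m\leq n$. In that case the lower credible bounds for the traffic intensity and the mean waiting time, and the upper credible bounds for the Pollaczek-Khinchine transform and the tail decay rate of the waiting time, have at least their nominal coverage. A single prior atom at zero removes the restriction on $m$. A single atom at a known bound for the service times validates the opposite credible bounds. For the waiting time distribution function, by contrast, calibration fails. The proofs rest on an exact representation of products of two-point laws as mixtures of laws on monotone chains.
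\end{abstract}

\section{Introduction}

The first thing one wants to learn from data on a queue is whether it is stable, and the second is how long its customers wait. For Markovian systems there are exact confidence intervals, see \citet{lilliefors1966}, and there is a conjugate Bayesian analysis, see \citet{armero1994}. When the service time distribution is unrestricted, the standard procedures are justified by limit theorems. This applies to the frequentist methods of \citet{gaver1988} and \citet{pitts1994}, and also to the Bayesian nonparametric approach which \citet{conti1999} introduced in discrete time. The continuous-time $M/G/1$ system was treated by \citet{rw2017}. They combine a Gamma prior for the arrival rate with a beta-Stacy prior for the service time distribution, and they express the posterior probability of stability as an integral. They prove posterior consistency for the waiting time transform and, for bounded service times, posterior normality. Such results do not say how often the posterior is wrong for a sample of a given size.

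For the mean of a single nonnegative sample, a finite-sample theory has recently emerged. \citet{gaffke2005} adjoined an artificial zero to the data, applied the Bayesian bootstrap of \citet{rubin1981}, and conjectured that this yields a valid p-value. The conjecture was proved by \citet{vt2026}. The corresponding intervals are studied by \citet{lmt2020} and \citet{ming2026}, and other valid tests are constructed by \citet{zhu2026}. The artificial zero cannot be dropped, as one sees already from a sample of size one. For a queue, these results apply if the arrival rate is known, or if the error level is split between arrivals and services. The posterior does something else: it multiplies two independent random quantities. This is an instance of the melding of \citet{fay2015}, which does not preserve coverage in general, cf.\ the discussion in \citet{fay2026}.

This work determines when the posterior itself is calibrated. Suppose that $n$ inter-arrival times $A_i$ and $n$ service times $S_i$ are observed, which is the design of \citet{rw2017}, and let the prior weights vanish. The posterior probability of stability becomes
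\begin{align}\label{eq:K}
K=\bP\left(\sum_{i=1}^n S_iE_i<\sum_{i=1}^n A_i\ \Big\vert\ A_1^n,S_1^n\right),
\end{align}
with independent standard exponential variables $E_i$. We prove that $\bP_0(K\leq\alpha)\leq\alpha$ for every stable $M/G/1$ queue, every $n$ and every $\alpha$. No artificial observation is involved. The uncertainty about the arrival rate takes over its role, and there is just enough of it: the statement remains true with fewer inter-arrival times and becomes false with one more. We extend the guarantee to several characteristics of the waiting time. Under the boundedness assumption used for posterior normality, we also obtain two-sided credible intervals which are valid at all sample sizes. To our knowledge, no finite-sample coverage guarantee was previously available for these posteriors.

Our argument uses Gaffke's reduction to two-point laws. From \citet{vt2026} it takes the idea of comparing a product of such laws with laws on chains, by inserting one variable at a time and using a likelihood ratio inequality. Their comparison is an inequality for increasing functions, with the artificial zero built into the chain weights. We use different weights, for which the comparison becomes an identity. The second new step accounts for the arrival rate by a telescoping sum along the chain, in which the condition $m\leq n$ appears as the sign of one term.

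Section 2 describes the queue and writes its characteristics in terms of linear constraints. The posterior laws and credible bounds are set up in section 3. Section 4 contains the chain representation and the calibration theorems. In section 5 we show in which respects they cannot be improved.

\section{The Queueing Model}

Customers arrive according to a Poisson process of rate $\lambda>0$ and are served by one server in order of arrival. Their service times are i.i.d.\ with a law $G\neq\delta_0$ on $[0,\infty)$, independently of the arrivals. We write $\mu=\int s\,dG(s)$, $\rho=\lambda\mu$ and $g(z)=\int e^{-zs}dG(s)$. The queue is stable if $\rho<1$. In this case the stationary waiting time $W$ satisfies the Pollaczek-Khinchine formulas [see \citet{asmussen2003}]
\begin{align*}
\E[W]=\frac{\lambda\int s^2dG(s)}{2(1-\rho)},\qquad
w(z):=\E\left[e^{-zW}\right]=\frac{z(1-\rho)}{z-\lambda(1-g(z))},\qquad z>0.
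\end{align*}
For $\rho\geq1$ we put $W=\infty$, so that $\E[W]=\infty$ and $w(z)=0$. The exponential decay rate of the tail of $W$ is
\begin{align*}
\eta=\sup\left\{t\geq0:\ \lambda\int (e^{ts}-1)\,dG(s)\leq t\right\}.
\end{align*}
The last three quantities are nonlinear in the measure $\lambda G$. However, an inequality for any of them is equivalent to a linear inequality.

\begin{definition}
A weight function is a nondecreasing map $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(s)>0$ for $s>0$. Its load is $\rho_\varphi=\lambda\int\varphi\,dG$.
\end{definition}

\begin{lemma}\label{lem:linear}
Fix $z>0$ and let $\theta=\theta(\lambda,G)$ be one of
\begin{align}\label{eq:list}
\rho,\qquad \E[W],\qquad 1-w(z),\qquad 1/\eta .
\end{align}
Put $\bar\theta=1$ in the third case and $\bar\theta=\infty$ otherwise. Then $\theta$ takes values in $(0,\bar\theta]$, and for each $u\in(0,\bar\theta)$ there is a weight function $\varphi_u$, not depending on $(\lambda,G)$, such that $\theta\leq u$ if and only if $\rho_{\varphi_u}\leq1$.
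\end{lemma}

\begin{proof}
Positivity follows from $G\neq\delta_0$. For $\varphi_u(s)$ take, respectively,
\begin{align*}
\frac su,\qquad s+\frac{s^2}{2u},\qquad \frac1u\left[s-(1-u)\frac{1-e^{-zs}}{z}\right],\qquad u\left(e^{s/u}-1\right).
\end{align*}
The first case is clear. In the second, $\rho_{\varphi_u}\leq 1$ reads $\lambda\int s^2dG\leq2u(1-\rho)$, which forces $\rho<1$. In the third, put $\tilde\rho=\lambda(1-g(z))/z<\rho$. The condition reads $1-\rho\geq(1-u)(1-\tilde\rho)$. It fails for $\rho\geq1$, and for $\rho<1$ it says that $w(z)\geq1-u$. In the fourth case, use that $t\mapsto\lambda\int t^{-1}(e^{ts}-1)dG(s)$ is nondecreasing and left-continuous.
\end{proof}

\section{Prior Assignments and Credible Bounds}

The data are $m\geq1$ inter-arrival times $A_1^m$ and $n\geq1$ service times $S_1^n$. They are generated by a true pair $(\lambda_0,G_0)$ with $G_0(\{0\})=0$, and their law is denoted by $\bP_0$. An index $0$ marks the true value of a characteristic. The true queue need not be stable, and $G_0$ need not be continuous. As in \citet{rw2017}, $\lambda$ and $G$ are independent under the prior and hence under the posterior.

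\subsection{Arrival Rate}

Let $T=\sum_{i=1}^mA_i$. A $\Gamma(a,b)$ prior is updated to $\Gamma(a+m,b+T)$, and we take $a=b=0$. Thus $\lambda$ is distributed a posteriori as $R/T$, where $R\sim\Gamma(m,1)$. Under $\bP_0$ the variable $R_0=\lambda_0T$ has the same law as $R$. We write $\Gamma_m$ for its c.d.f.\ and $\gamma_m$ for its density.

\subsection{Service Time Distribution}

A beta-Stacy prior with constant precision is a Dirichlet process $\mathcal D_\nu$ with a finite base measure $\nu$. Its posterior is the Dirichlet process with base measure $\nu+\sum_{i=1}^n\delta_{S_i}$. Together with the above law of $\lambda$, we consider three posterior laws for $(\lambda,G)$:
\begin{enumerate}[(I)]
\item the flat posterior $\Pi$, for which $\nu=0$, so that $G$ follows the Bayesian bootstrap;
\item the posterior $\Pi^0$, for which $\nu=\delta_0$;
\item the posterior $\Pi^M$, for which $\nu=\delta_M$, used only when $G_0([0,M])=1$.
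\end{enumerate}

\begin{remark}
Lower credible bounds cannot be valid for all $G_0$ if $\nu$ charges $(0,\infty)$. In that case the posterior law of $\mu$ is stochastically larger than the law of a positive variable which does not depend on the data. For $G_0=\delta_s$ with $s\to0$ and $\lambda_0$ fixed, the posterior probability of $\{\rho\leq\rho_0\}$ therefore tends to zero.
\end{remark}

\subsection{Credible Bounds for Queueing Characteristics}

For a posterior $\Pi^*$ and a characteristic $\theta$, let
\begin{align*}
\theta_\alpha(\Pi^*)=\inf\{u:\ \Pi^*(\theta\leq u)\geq\alpha\},\qquad 0<\alpha<1 .
\end{align*}
By Lemma \ref{lem:linear}, the coverage of these quantiles is governed by the posterior laws of loads, which we now describe.

Let $E_1,E_2,\dotsc$ be independent standard exponential variables, independent of $R$. For $s\in\R^k$ define the Dirichlet average and its c.d.f.\ by
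\begin{align*}
Y_s=\frac{\sum_{i=1}^ks_iE_i}{\sum_{i=1}^kE_i},\qquad F_s(y)=\bP(Y_s\leq y).
\end{align*}
The order of the entries of $s$ does not affect $F_s$. A comma in a subscript denotes concatenation.

Let $\varphi$ be a weight function with $\int\varphi\,dG_0<\infty$, and put $X_i=\varphi(S_i)/\int\varphi\,dG_0$. These variables are positive and independent with mean one. Given the data, $\rho_\varphi/\rho_{\varphi,0}$ has the law of $RY_{X^*}/R_0$, where
\begin{align*}
s^*=s\ \text{ in case (I)},\qquad s^*=(s,0)\ \text{ in case (II)},\qquad s^*=(s,c)\ \text{ in case (III)}.
\end{align*}
In the last case $c=\varphi(M)/\int\varphi\,dG_0$, so that $X_i\leq c$. If $m=n$, then $RY_s$ has the law of $\sum_{i=1}^n s_iE_i$, which gives formula \eqref{eq:K} for $\Pi(\rho<1)$.

Fix $\alpha\in(0,1)$. For $s\in(0,\infty)^n$ the c.d.f.\ of $RY_{s^*}$ is continuous and strictly increasing on $(0,\infty)$. Hence we may define $q(s)$ and $V(s)$ by
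\begin{align}\label{eq:q}
\bP\left(RY_{s^*}\leq q(s)\right)=\alpha,\qquad V(s)=\Gamma_m(q(s)).
\end{align}
Both functions are continuous, and strictly increasing in each coordinate. The posterior probability of $\{\rho_\varphi\leq\rho_{\varphi,0}\}$ is at most $\alpha$ exactly when $R_0\leq q(X)$. Since $R_0$ is independent of $X$, each of the three posteriors satisfies
\begin{align}\label{eq:size}
\bP_0\left[\Pi^*(\rho_\varphi\leq\rho_{\varphi,0})\leq\alpha\right]
=\bP_0\left[\Pi^*(\rho_\varphi\leq\rho_{\varphi,0})<\alpha\right]=\E_0[V(X)].
\end{align}
Calibration thus amounts to comparing $\E_0[V(X)]$ with $\alpha$.

\section{Calibration Results}

In general $V$ is not concave in its coordinates, so Jensen's inequality does not settle this comparison. We first collect some facts on Dirichlet averages. They are then used twice, to decompose the law of $X$ and to integrate $V$ over each component.

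\subsection{Dirichlet Averages}

For $z\in\R^k$ with $k\geq2$ and no zero entry, let $f_z$ be the continuous density of $\sum_i z_iE_i$. If $z$ has entries of both signs, then $f_z>0$ on $\R$. Otherwise $f_z(0)=0$. Define
\begin{align*}
B_s(y)=f_{s-y}(0),
\end{align*}
where $y$ is subtracted from every entry. Here and below, $y$ is different from all entries of the vectors involved. Note that $B_s(y)>0$ exactly when $\min s<y<\max s$. Up to a constant, $B_s$ is the B-spline with knots $s$ of \citet{curry1966}, and the following identities are versions of the classical spline recurrences.

\begin{lemma}\label{lem:spline}
For $s\in\R^k$, $k\geq1$, and $u,v\in\R$,
\begin{align}
F_{s,u}(y)-F_s(y)&=(y-u)B_{s,u}(y),\label{eq:add}\\
F_{s,u}(y)-F_{s,v}(y)&=(v-u)B_{s,u,v}(y).\label{eq:swap}
\end{align}
If the entries of $s$ are not all equal, then $F_s$ has density $(k-1)B_s$.
\end{lemma}

\begin{proof}
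Let $Z=\sum_{i\leq k}(s_i-y)E_i$, so that $F_s(y)=\bP(Z\leq0)$. For $t>0$,
\begin{align*}
\bP(Z\leq0)-\bP(Z+tE_{k+1}\leq0)=\E\left[e^{Z/t};Z\leq0\right],
\end{align*}
which is $t$ times the density of $Z+tE_{k+1}$ at zero. By reflection, the left-hand side equals $t$ times that density for $t<0$ as well. Taking $t=u-y$ gives \eqref{eq:add}. Now apply \eqref{eq:add} to $F_{s,u,v}-F_{s,v}$ and to $F_{s,u,v}-F_{s,u}$, and subtract to obtain \eqref{eq:swap}.

Finally, $Z=(Y_s-y)\Sigma$, where $\Sigma=\sum_{i\leq k}E_i$ is independent of $Y_s$. The density of $Y_s$ is bounded, and it is continuous away from the entries of $s$. So the density of $Z$ at zero is $F_s'(y)\E[1/\Sigma]=F_s'(y)/(k-1)$.
\end{proof}

We will use that the likelihood ratio order is preserved by sums: if $U_i\leq_{\rm lr}U_i'$ for each $i$, each of the two families is independent, and all these variables have log-concave densities, then $\sum U_i\leq_{\rm lr}\sum U_i'$ [\citet[Theorem 1.C.9]{shaked2007}].

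\begin{lemma}\label{lem:ratio}
Consider vectors $\xi$ and points $y$ with $\min\xi<y<\max\xi$.
\begin{enumerate}[(i)]
\item For fixed $y$ and $u$, the ratio $B_{\xi,u}(y)/B_\xi(y)$ is coordinatewise nondecreasing in $\xi$ if $u<y$, and nonincreasing if $u>y$.
\item If all entries of $\xi$ are positive, then $B_{\xi,0}(y)/B_\xi(y)$ is nonincreasing in $y$.
\item If all entries of $\xi$ lie in $(0,c)$, then $B_{\xi,c}(y)/(yB_\xi(y))$ is nondecreasing in $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z$ with entries of both signs, put $r_z(x)=f_z(x)/f_z(0)$. One has $tE_1\leq_{\rm lr}t'E_1$ for all nonzero reals $t\leq t'$. Hence $f_{z'}/f_z$ is nondecreasing whenever $z\leq z'$. It follows that $r_z(x)$ is nondecreasing in $z$ for $x>0$ and nonincreasing in $z$ for $x<0$. Also $r_z(tx)=r_{z/t}(x)$ for $t>0$. Conditioning on the last exponential variable gives
\begin{align*}
\frac{B_{\xi,u}(y)}{B_\xi(y)}=\int_0^\infty r_{\xi-y}\big((y-u)x\big)e^{-x}dx,
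\end{align*}
which proves (i). For $u=0$ the integrand is $r_{\xi/y-1}(x)e^{-x}$, and all entries of $\xi/y-1$ decrease in $y$. This proves (ii).

For $u=c$ the integrand is $r_z(-x)e^{-x}$ with $z_i=(\xi_i-y)/(c-y)<1$. By exponential tilting, $f_z(x)e^x$ is proportional to $f_{z'}(x)$, where $z_i'=z_i/(1-z_i)=(\xi_i-y)/(c-\xi_i)$. Therefore
\begin{align*}
\frac{B_{\xi,c}(y)}{yB_\xi(y)}=\frac1y\int_0^\infty r_{z'}(-x)\,dx=\int_0^\infty r_{z'/y}(-x)\,dx .
\end{align*}
The entries $z_i'/y=(\xi_i/y-1)/(c-\xi_i)$ decrease in $y$, and (iii) follows.
\end{proof}

\subsection{A Chain Representation of Product Laws}

Let $l_i<1<h_i$ for $i=1,\dotsc,n$, and let $Q$ be the product of the mean-one laws on the sets $\{l_i,h_i\}$. A chain $\sigma$ is a sequence of vectors
\begin{align*}
s^0=(l_1,\dotsc,l_n),\ s^1,\ \dotsc,\ s^n=(h_1,\dotsc,h_n)
\end{align*}
in which step $j$ raises one coordinate $\sigma(j)$ from its low to its high value. The $j$-th edge $\xi^j\in\R^{n+1}$ consists of the $n-1$ unchanged entries and both values of the changing one. Up to the order of the entries,
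\begin{align}\label{eq:edges}
\xi^j=(s^j,l_{\sigma(j)})\leq(s^j,h_{\sigma(j+1)})=\xi^{j+1},\qquad 1\leq j<n .
\end{align}

\begin{definition}
The law $Q_\sigma$ of a chain $\sigma$ is given by
\begin{align*}
Q_\sigma(\{s^j,\dotsc,s^n\})=F_{\xi^j}(1),\qquad j=1,\dotsc,n,
\end{align*}
with the remaining mass at $s^0$.
\end{definition}

By \eqref{eq:edges}, these numbers are nonincreasing in $j$, so $Q_\sigma$ is a probability measure.

\begin{theorem}\label{thm:chain}
The product law $Q$ is a convex combination of the laws $Q_\sigma$.
\end{theorem}

\begin{proof}
In this proof all functions $F$ and $B$ are evaluated at $y=1$. For $n=1$ we have $F_{l_1,h_1}=(1-l_1)/(h_1-l_1)=Q(\{h_1\})$.

For the induction step, fix a chain $\sigma$ in $n$ coordinates and a further pair $l<1<h$. Put $p=(1-l)/(h-l)$. It suffices to write $Q_\sigma\otimes((1-p)\delta_l+p\delta_h)$ as a mixture of chain laws in $n+1$ coordinates. Note that
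\begin{align}\label{eq:meanone}
p(1-h)+(1-p)(1-l)=0 .
\end{align}
For every nonempty vector $s$ we have
\begin{align}\label{eq:mix}
F_{s,l,h}=pF_{s,l}+(1-p)F_{s,h},\qquad B_{s,l,h}=pB_{s,l}+(1-p)B_{s,h}.
\end{align}
The first identity follows from \eqref{eq:add} and \eqref{eq:meanone}. The second follows from
$(h-l)B_{s,l,h}=F_{s,l}-F_{s,h}=(1-l)B_{s,l}+(h-1)B_{s,h}$.

Define $\tau_0=0$, $\tau_{n+1}=1$ and, for $1\leq j\leq n$,
\begin{align*}
\tau_j=\frac{pB_{\xi^j,l}}{B_{\xi^j,l,h}},\qquad\text{so that}\qquad 1-\tau_j=\frac{(1-p)B_{\xi^j,h}}{B_{\xi^j,l,h}} .
\end{align*}
Every edge has entries on both sides of $1$, so all these splines are positive. By \eqref{eq:edges} and Lemma \ref{lem:ratio}(i), $B_{\xi^j,l}/B_{\xi^j,h}$ is nondecreasing in $j$. Hence so is $\tau_j$, and there is a random index $J\in\{0,\dotsc,n\}$ with $\bP(J<j)=\tau_j$. Consider the chain
\begin{align*}
(s^0,l),\dotsc,(s^J,l),(s^J,h),\dotsc,(s^n,h).
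\end{align*}
Its edges are $(\xi^j,l)$ for $j\leq J$, then $(s^J,l,h)$, and then $(\xi^j,h)$ for $j>J$. Let $\tilde Q$ be the law of this chain, averaged over $J$.

Under $\tilde Q$, the first $n$ coordinates lie in $\{s^j,\dotsc,s^n\}$, $j\geq 1$, with probability
\begin{align*}
\tau_jF_{\xi^j,h}+(1-\tau_j)F_{\xi^j,l}
=F_{\xi^j}+\tau_j(1-h)B_{\xi^j,h}+(1-\tau_j)(1-l)B_{\xi^j,l}=F_{\xi^j},
\end{align*}
by \eqref{eq:add} and \eqref{eq:meanone}. So their law is $Q_\sigma$. It remains to show that $\tilde Q(\{(s,h)\})=pQ_\sigma(\{s\})$ for $s=s^j$, $0\leq j\leq n$.

We use the conventions $F_{\xi^0}=F_{\xi^0,h}=1$ and $F_{\xi^{n+1}}=F_{\xi^{n+1},h}=0$. Distinguishing $J<j$ from $J=j$ gives
\begin{align}
\tilde Q(\{(s,h)\})&=\tau_j\left(F_{\xi^j,h}-F_{\xi^{j+1},h}\right)+(\tau_{j+1}-\tau_j)\left(F_{s,l,h}-F_{\xi^{j+1},h}\right)\notag\\
&=\tau_j\left(F_{\xi^j,h}-F_{s,l,h}\right)-\tau_{j+1}\left(F_{\xi^{j+1},h}-F_{s,l,h}\right).\label{eq:mass}
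\end{align}
We claim that
\begin{align}\label{eq:claim}
\tau_i\left(F_{\xi^i,h}-F_{s,l,h}\right)=p\left(F_{\xi^i}-F_{s,l}\right),\qquad i\in\{j,j+1\}.
\end{align}
If $1\leq i\leq n$, then $\xi^i=(s,u)$ for some $u$, and by \eqref{eq:swap} both sides equal $p(l-u)B_{s,u,l}$. If $i=0$, then $s=s^0$ and $F_{s,l}=1$, so both sides vanish. If $i=n+1$, then $s=s^n$ and $F_{s,h}=0$, so \eqref{eq:claim} is the first identity in \eqref{eq:mix}. Inserting \eqref{eq:claim} into \eqref{eq:mass} yields $p(F_{\xi^j}-F_{\xi^{j+1}})=pQ_\sigma(\{s\})$.
\end{proof}

\begin{remark}
Gaffke's statistic is $F_{s,0}(1)$, and \citet{vt2026} use $F_{s^j,0}(1)$ where we use $F_{\xi^j}(1)$. Their theorem follows from the representation. Indeed, for $l_i\geq0$ the set $\{s:F_{s,0}(1)\leq\alpha\}$ meets a chain, if at all, in a segment $\{s^j,\dotsc,s^n\}$ of mass $F_{\xi^j}(1)\leq F_{s^j,0}(1)\leq\alpha$. Our chain weights contain no artificial point, which is what allows us to treat the flat posterior.
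\end{remark}

\subsection{Posterior Calibration}

We now integrate $V$ along a chain. Let $\psi_q(y)=qy^{-2}\gamma_m(q/y)$ be the density of $q/R$. Then \eqref{eq:q} reads
\begin{align}\label{eq:int}
\int_0^\infty F_{s^*}(y)\psi_{q(s)}(y)\,dy=\alpha,\qquad V(s)=\int_1^\infty\psi_{q(s)}(y)\,dy .
\end{align}
The increments of $V$ will be compared with those of
\begin{align*}
\Psi(s)=\int_0^1F_{s^*}(y)\psi_{q(s)}(y)\,dy .
\end{align*}

\begin{lemma}\label{lem:edge}
Let $\tilde s\in(0,\infty)^{n-1}$ and $0<l<h$. Put $s^-=(\tilde s,l)$, $s^+=(\tilde s,h)$ and $\xi=(\tilde s,l,h)$. In case (I) with $m\leq n$, and in case (II) with any $m$,
\begin{align*}
F_\xi(1)\left[V(s^+)-V(s^-)\right]\leq\Psi(s^-)-\Psi(s^+).
\end{align*}
In case (III) with $\max\xi<c$, the reverse inequality holds for any $m$.
\end{lemma}

\begin{proof}
Write $q_\pm=q(s^\pm)$, $\psi_\pm=\psi_{q_\pm}$ and $F_\pm=F_{(s^\pm)^*}$. Since $q_-<q_+$, the function
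\begin{align*}
D(y)=\Gamma_m(q_+/y)-\Gamma_m(q_-/y),\qquad y>0,
\end{align*}
is positive, and $D'=\psi_--\psi_+$. Put
\begin{align*}
\Delta(t)=\int_0^t\left(F_-\psi_--F_+\psi_+\right)dy-F_\xi(t)D(t).
\end{align*}
We have to show that $\Delta(1)\geq0$ in the first two cases and that $\Delta(1)\leq0$ in the third. The function $\Delta$ is locally absolutely continuous, and $\Delta(0+)=\Delta(\infty)=0$ by \eqref{eq:int}. Hence $\Delta\geq0$ if $\Delta'$ is first nonnegative and then nonpositive, and $\Delta\leq0$ if these signs occur in the opposite order. As $\xi$ has $n+1$ entries, Lemma \ref{lem:spline} gives
\begin{align}\label{eq:der}
\Delta'=(F_--F_\xi)\psi_-+(F_\xi-F_+)\psi_+-nB_\xi D
\end{align}
outside a finite set.

Let $\omega_y$ be the probability density on $[q_-,q_+]$ proportional to $u^{m-1}e^{-u/y}$, that is, $\omega_y(u)=\gamma_m(u/y)/(yD(y))$. Let $\bar u(y)$ be its mean and put
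\begin{align*}
v_\pm(y)=\frac{y\psi_\pm(y)}{D(y)}=q_\pm\,\omega_y(q_\pm).
\end{align*}
From
\begin{align*}
\frac1{\omega_y(q_\pm)}=\int_{q_-}^{q_+}\left(\frac u{q_\pm}\right)^{m-1}e^{(q_\pm-u)/y}du
\end{align*}
we see that $v_-$ is decreasing and $v_+$ is increasing. The densities $\omega_y$ form an exponential family with natural parameter $-1/y$, so $\bar u$ is increasing. Integrating the derivative of $u\mapsto u\omega_y(u)$ gives
\begin{align}\label{eq:parts}
v_+(y)-v_-(y)=m-\bar u(y)/y .
\end{align}

\emph{Case (I).} By \eqref{eq:add}, $F_--F_\xi=(h-y)B_\xi$ and $F_\xi-F_+=(y-l)B_\xi$. With \eqref{eq:parts}, equation \eqref{eq:der} becomes
\begin{align*}
\Delta'=\frac{B_\xi D}{y}\Big[(h-y)v_-+(y-l)v_+-ny\Big]
=\frac{B_\xi D}{y}\Big[hv_--lv_+-\bar u-(n-m)y\Big].
\end{align*}
For $m\leq n$ the last bracket is decreasing in $y$. Hence $\Delta\geq0$.

\emph{Case (II).} By \eqref{eq:swap}, $F_--F_\xi=hB_{\xi,0}$ and $F_\xi-F_+=-lB_{\xi,0}$. So $\Delta'$ vanishes outside $(0,\max\xi)$, and on this interval
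\begin{align*}
\Delta'=\frac{B_{\xi,0}D}{y}\left[hv_--lv_+-n\frac{yB_\xi}{B_{\xi,0}}\right].
\end{align*}
The ratio $yB_\xi/B_{\xi,0}$ is zero below $\min\xi$, and it is nondecreasing above $\min\xi$ by Lemma \ref{lem:ratio}(ii). The bracket is again decreasing, and $\Delta\geq0$.

\emph{Case (III).} By \eqref{eq:swap}, $F_--F_\xi=(h-c)B_{\xi,c}$ and $F_\xi-F_+=(c-l)B_{\xi,c}$. So $\Delta'$ vanishes outside $(\min\xi,c)$, and on this interval
\begin{align*}
\Delta'=\frac{B_{\xi,c}D}{y}\left[(c-l)v_+-(c-h)v_--n\frac{yB_\xi}{B_{\xi,c}}\right].
\end{align*}
The ratio $yB_\xi/B_{\xi,c}$ is nonincreasing below $\max\xi$ by Lemma \ref{lem:ratio}(iii), and it is zero above $\max\xi$. Now the bracket is increasing, and $\Delta\leq0$.
\end{proof}

Combining this lemma with the chain representation gives the central result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a weight function with $\int\varphi\,dG_0<\infty$, and let $\alpha\in(0,1)$.
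\begin{enumerate}[(i)]
\item If $m\leq n$, then $\bP_0\left[\Pi(\rho_\varphi\leq\rho_{\varphi,0})\leq\alpha\right]\leq\alpha$.
\item For all $m$ and $n$, $\bP_0\left[\Pi^0(\rho_\varphi\leq\rho_{\varphi,0})\leq\alpha\right]\leq\alpha$.
\item If $G_0([0,M])=1$, then for all $m$ and $n$, $\bP_0\left[\Pi^M(\rho_\varphi>\rho_{\varphi,0})\leq\alpha\right]\leq\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:size}, it is enough to show for every $\alpha$ that $\E_0[V(X)]\leq\alpha$ in the first two cases and that $\E_0[V(X)]\geq\alpha$ in the third. Assertion (iii) then follows by using the level $1-\alpha$ and passing to the complement. In case (III) we may assume $c>1$, since otherwise $X_i=c=1$ and $V(X)=\alpha$.

A nondegenerate law $P$ with mean one is a mixture of $\delta_1$, with weight $P(\{1\})$, and of the mean-one laws on pairs $l<1<h$, with mixing measure
\begin{align*}
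\frac{(h-l)\,P(dl)P(dh)}{\int(x-1)_+P(dx)} .
\end{align*}
Applying this to each $X_i$ reduces the problem to products of such laws. Since $V$ is bounded and continuous, an approximation reduces it further to a product $Q$ with $0<l_i<1<h_i$, where in addition $h_i<c$ in case (III). By Theorem \ref{thm:chain}, we may finally replace $Q$ by a chain law $Q_\sigma$.

Summation by parts gives
\begin{align*}
\int V\,dQ_\sigma=V(s^0)+\sum_{j=1}^nF_{\xi^j}(1)\left[V(s^j)-V(s^{j-1})\right].
\end{align*}
The functions $V$ and $\Psi$ are symmetric, so Lemma \ref{lem:edge} applies to each term, and the resulting sum telescopes. Thus $\int V\,dQ_\sigma$ is bounded from above in cases (I) and (II), and from below in case (III), by
\begin{align*}
V(s^0)+\Psi(s^0)-\Psi(s^n)=\alpha+\int_1^\infty\left[1-F_{(s^0)^*}(y)\right]\psi_{q(s^0)}(y)\,dy-\Psi(s^n),
\end{align*}
where \eqref{eq:int} was used. In cases (I) and (II) all entries of $(s^0)^*$ are below one. The integral then vanishes, and the expression is at most $\alpha$. In case (III) all entries of $(s^n)^*$ exceed one. Then $\Psi(s^n)=0$, and the expression is at least $\alpha$.
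\end{proof}

The choice $\varphi(s)=s$ gives tests for stability and for instability.

\begin{corollary}\label{cor:stab}
Let $\alpha\in(0,1)$. If $\rho_0\leq1$ and $m\leq n$, then
\begin{align*}
\bP_0\left[\Pi(\rho<1)\leq\alpha\right]\leq\alpha,
\end{align*}
and the same holds for $\Pi^0$ with any $m$. If $\rho_0\geq1$ and $G_0([0,M])=1$, then for any $m$,
\begin{align*}
\bP_0\left[\Pi^M(\rho<1)\geq1-\alpha\right]\leq\alpha .
\end{align*}
\end{corollary}

\begin{proof}
The posterior laws of $\rho$ have no atoms. Hence $\Pi^*(\rho<1)\geq\Pi^*(\rho\leq\rho_0)$ if $\rho_0\leq1$, and $\Pi^*(\rho\geq1)\geq\Pi^*(\rho>\rho_0)$ if $\rho_0\geq1$. Now apply Theorem \ref{thm:main}.
\end{proof}

The other weight functions of section 2 carry the result over to the waiting time.

\begin{theorem}\label{thm:cover}
Let $\theta$ be one of the characteristics \eqref{eq:list}, with true value $\theta_0$, and let $\alpha\in(0,1)$.
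\begin{enumerate}[(i)]
\item For every $(\lambda_0,G_0)$ and all $m\leq n$,
\begin{align*}
\bP_0\left[\theta_\alpha(\Pi)\leq\theta_0\right]\geq1-\alpha .
\end{align*}
The same holds for $\Pi^0$ with any $m$.
\item If $G_0([0,M])=1$, then for all $m$ and $n$,
\begin{align*}
\bP_0\left[\theta_0\leq\theta_{1-\alpha}(\Pi^M)\right]\geq1-\alpha .
\end{align*}
\end{enumerate}
In particular, the interval between a bound from (i) and the bound from (ii) has coverage at least $1-2\alpha$.
\end{theorem}

\begin{proof}
(i) There is nothing to prove if $\theta_0=\bar\theta$. Otherwise take $\varphi=\varphi_{\theta_0}$ from Lemma \ref{lem:linear}, so that $\rho_{\varphi,0}\leq1$. If $\theta_\alpha(\Pi)>\theta_0$, then
\begin{align*}
\Pi(\rho_\varphi\leq\rho_{\varphi,0})\leq\Pi(\rho_\varphi\leq1)=\Pi(\theta\leq\theta_0)<\alpha .
\end{align*}
By Theorem \ref{thm:main} this has probability at most $\alpha$. The argument for $\Pi^0$ is the same.

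(ii) Let $0<u<\theta_0$ and $\varphi=\varphi_u$, so that $1<\rho_{\varphi,0}<\infty$. If $\theta_{1-\alpha}(\Pi^M)\leq u$, then
\begin{align*}
\Pi^M(\rho_\varphi>\rho_{\varphi,0})\leq\Pi^M(\rho_\varphi>1)=\Pi^M(\theta>u)\leq\alpha .
\end{align*}
This has probability at most $\alpha$. Now let $u\uparrow\theta_0$.
\end{proof}

\begin{remark}
For the transform $w(z)$, the guarantee holds for each fixed $z$, and we make no claim about simultaneous bands. Some restriction like the bound $M$ is unavoidable in (ii), by the argument of \citet{bahadur1956}: a rare and very long service time makes any queue unstable while hardly changing the law of the data.
\end{remark}

\section{Sharpness of the Calibration}

If the service times are deterministic, then $V(X)=\alpha$ in case (I), so Theorem \ref{thm:main}(i) holds with equality. In the design $m=n$, equality is also approached for general service times, both for small levels and for large samples.

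\begin{proposition}\label{prop:tight}
Let $m=n$ and let $\varphi$ be as in Theorem \ref{thm:main}.
\begin{enumerate}[(i)]
\item For fixed $n$, $\ \alpha^{-1}\bP_0\left[\Pi(\rho_\varphi\leq\rho_{\varphi,0})\leq\alpha\right]\to1$ as $\alpha\to0$.
\item If $\int\varphi^2dG_0<\infty$, then for fixed $\alpha$ each of the three probabilities in Theorem \ref{thm:main} tends to $\alpha$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) As $q\to0$ one has $\Gamma_n(q)\sim q^n/n!$ and
\begin{align}\label{eq:small}
\bP(RY_s\leq q)=\bP\left(\sum_{i=1}^ns_iE_i\leq q\right)\sim\frac{q^n}{n!\prod_is_i}.
\end{align}
Hence $V(s)/\alpha\to\prod_is_i$. Since $\E_0[\prod_iX_i]=1$, Fatou's lemma shows that the lower limit is at least one. Theorem \ref{thm:main} gives the matching upper bound.

(ii) Put $\varsigma_n^2=\sum_iX_i^2$. Almost surely $\varsigma_n^2/n\to\E_0[X_1^2]$ and $\max_{i\leq n}X_i/\varsigma_n\to0$. By Lindeberg's theorem, the conditional law of $(RY_X-\sum_iX_i)/\varsigma_n$ tends to the standard normal law. An additional entry $c\geq0$ replaces $Y_X$ by $(1-\beta)Y_X+\beta c$, where $\beta\sim{\rm Beta}(1,n)$ is independent. This changes $RY_X$ by a variable whose conditional absolute mean is at most $c+n^{-1}\sum_iX_i$, so the limit is unaffected. In all three cases, therefore,
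\begin{align*}
\Pi^*(\rho_\varphi\leq\rho_{\varphi,0})-\Phi\left(\frac{R_0-\sum_iX_i}{\varsigma_n}\right)\longrightarrow0\qquad\text{a.s.},
\end{align*}
with $\Phi$ the standard normal c.d.f. The numerator is a sum of $n$ centered i.i.d.\ variables with variance $1+\Var[X_1]=\E_0[X_1^2]$. So the posterior probability is asymptotically uniform.
\end{proof}

By part (i) there is no slack at $m=n$. The next theorem shows that one more inter-arrival time destroys the guarantee.

\begin{theorem}\label{thm:iff}
The inequality $\bP_0\left[\Pi(\rho<1)\leq\alpha\right]\leq\alpha$ holds for all stable $M/G/1$ queues and all $\alpha\in(0,1)$ if and only if $m\leq n$. For $m>n$ and any $\alpha<\Gamma_m(m-n)$, it fails for some stable queue with a two-point service time distribution.
\end{theorem}

\begin{proof}
Sufficiency is Corollary \ref{cor:stab}. For the converse, note that in case (I) the function $V$ is smooth near $(1,\dotsc,1)$ by the implicit function theorem. Let $\Gamma_m(q_0)=\alpha$ and $L(x)=\Gamma_m(e^x)$. At $x=\log q_0$ we have $L'=q_0\gamma_m(q_0)$ and $L''/L'=m-q_0$.

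Take $s=(1+\epsilon,1,\dotsc,1)$. The first Dirichlet weight has mean $1/n$ and second moment $2/(n(n+1))$. Up to terms of order $o(\epsilon^2)$, this gives
\begin{align*}
\E[\log Y_s]=\frac\epsilon n-\frac{\epsilon^2}{n(n+1)},\qquad \Var[\log Y_s]=\frac{(n-1)\epsilon^2}{n^2(n+1)} .
\end{align*}
Expanding the equation $\E[L(\log q(s)-\log Y_s)]=\alpha$ yields
\begin{align*}
\log q(s)=\log q_0+\E[\log Y_s]-\frac{m-q_0}2\Var[\log Y_s]+o(\epsilon^2),
\end{align*}
and consequently
\begin{align*}
V(s)=\alpha+q_0\gamma_m(q_0)\left[\frac\epsilon n+\frac{m-n-q_0}{n^2(n+1)}\,\epsilon^2\right]+o(\epsilon^2).
\end{align*}
Now let $G_0$ be uniform on $\{1-\epsilon,1+\epsilon\}$, so that $X_i=S_i$ for $\varphi(s)=s$. The linear and the mixed terms in the Taylor expansion of $V(X)$ have mean zero. By symmetry,
\begin{align}\label{eq:local}
\E_0[V(X)]=\alpha+q_0\gamma_m(q_0)\,\frac{m-n-q_0}{n(n+1)}\,\epsilon^2+o(\epsilon^2).
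\end{align}
If $\alpha<\Gamma_m(m-n)$, then $q_0<m-n$, and \eqref{eq:local} exceeds $\alpha$ for small $\epsilon$. Finally,
\begin{align*}
\bP_0\left[\Pi(\rho<1)\leq\alpha\right]=\E_0\left[\Gamma_m(\rho_0\,q(X))\right]\longrightarrow\E_0[V(X)]\qquad\text{as }\rho_0\uparrow1,
\end{align*}
so the inequality fails for some $\rho_0<1$.
\end{proof}

\begin{remark}
For $(m,n)=(2,1)$ the failure occurs at all levels below $0.26$. For large $n$ and $m=n+1$ the levels covered by the theorem are very small, and we do not determine the full set of valid levels when $m>n$. For $m\leq n$ the coefficient in \eqref{eq:local} is negative at every level. The upper credible bounds of the flat posterior for $\rho$ then undercover, so the atom at $M$ in Theorem \ref{thm:cover}(ii) cannot be omitted.
\end{remark}

It remains to ask whether Theorem \ref{thm:cover} extends from the transform of the waiting time to its distribution function. Since $1-w(z)$ is the probability of waiting longer than an independent exponential time with rate $z$, this means replacing a random deadline by a fixed one. The answer is negative for every sample size.

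\begin{theorem}
Let $m=n$, fix $x>0$ and put $\theta=\bP(W>x)$. Suppose that $\rho_0<1$ and that $G_0$ is nondegenerate and concentrated on $[x,\infty)$. Then
\begin{align*}
\liminf_{\alpha\to0}\ \alpha^{-1}\,\bP_0\left[\theta_\alpha(\Pi)>\theta_0\right]>1 .
\end{align*}
\end{theorem}

\begin{proof}
Under $\Pi$, too, $G$ is concentrated on $[x,\infty)$. For a stable queue, $W$ is a geometric sum of variables with density $(1-G)/\mu$, and this density equals $1/\mu$ on $[0,x)$. Hence
\begin{align*}
1-\theta=(1-\lambda\mu)_+\sum_{k\geq0}\frac{(\lambda x)^k}{k!}=(1-\lambda\mu)_+\,e^{\lambda x}.
\end{align*}
In particular $\theta_0\in(0,1)$, and $\theta\leq\theta_0$ is equivalent to $\mu\leq\chi(1/\lambda)$, where
\begin{align*}
\chi(t)=t\left[1-(1-\theta_0)e^{-x/t}\right].
\end{align*}
The function $\chi$ is a strictly concave increasing bijection of $(0,\infty)$. With $x_0=(1-\rho_0)x$, it satisfies $\chi(1/\lambda_0)=\mu_0$ and $\chi'(1/\lambda_0)=\lambda_0(\mu_0-x_0)$. So $\zeta=\lambda_0\chi^{-1}$ is strictly convex, and it lies above its tangent at $\mu_0$:
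\begin{align*}
\zeta(\mu)\geq\ell(\mu):=\frac{\mu-x_0}{\mu_0-x_0},
\end{align*}
with equality only at $\mu_0$. Note that $\ell>0$ on $[x,\infty)$.

Given the data, with $S_1^n=s$, the posterior probability of $\{\theta\leq\theta_0\}$ is the c.d.f.\ of $R\zeta(Y_s)$ at $R_0$. Thus, given $s$, the event $\{\theta_\alpha(\Pi)>\theta_0\}$ has probability $\Gamma_n(\tilde q(s))$, where $\tilde q(s)$ is the $\alpha$-quantile of $R\zeta(Y_s)$. For any variable $U$ which is independent of $R$ and bounded below by a positive constant, dominated convergence gives $\bP(RU\leq q)\sim q^n\E[U^{-n}]/n!$ as $q\to0$. Comparing with \eqref{eq:small} shows that $\E[Y_s^{-n}]=1/\prod_is_i$ for every positive vector $s$. As $\ell$ is affine, we conclude that
\begin{align*}
\lim_{\alpha\to0}\frac{\Gamma_n(\tilde q(s))}{\alpha}=\frac1{\E[\zeta(Y_s)^{-n}]}\geq\frac1{\E[\ell(Y_s)^{-n}]}=\prod_{i=1}^n\ell(s_i).
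\end{align*}
The inequality is strict unless all $s_i$ equal $\mu_0$, so it is strict with positive probability. The right-hand side has expectation one under $\bP_0$, and Fatou's lemma completes the proof.
\end{proof}

The waiting time transform entered the Bayesian analysis of queues because it is available in closed form. The last theorem gives a statistical reason to work with it as well: its credible bounds have a finite-sample guarantee which those for the distribution function lack.

\end{document}
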